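# APPROXIMATE GENERATION OF STRONGLY RAYLEIGH RANDOM VECTORS FROM MOMENTS OF BOUNDED ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a finitely supported random vector of counts whose generating function is stable. We give an algorithm that reads only the moments of $X$ of order at most $K$ and returns a vector that can be coupled with $X$ at expected $L_1$ distance $O((\log K)^{3/2}/K)$ times the expected total count. The constant does not depend upon the dimension, the support or the distribution. No method can improve the factor beyond the order $K^{-3/2}(\log K)^{-1/2}$. For any fixed accuracy in this distance, we obtain polynomial time generators based upon the moments or the generating function and, for binary vectors and error per coordinate, upon a sample.

**Table of contents.** 1. Introduction. 2. Properties of stable generating functions. 3. A birth process. 4. The algorithm. 5. Growth of the roots. 6. Error and expected time. 7. Generating functions, samples and point processes. 8. A lower bound. 9. References.

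**Keywords and phrases.** Random variate generation, moment problem, generating function, stable polynomial, determinantal process, Wasserstein distance. **AMS Subject Classifications.** Primary 65C10. Secondary 44A60, 60G55.

## 1. Introduction.

Consider a random vector $X=(X_1,\ldots,X_d)$ of nonnegative integers with finite support. We think of $X_i$ as the number of particles at site $i$. The generating function and the factorial moments are

$$k(s)=E\left(s_1^{X_1}\cdots s_d^{X_d}\right),\qquad M_\alpha=\partial^\alpha k(\mathbf 1),$$

where $\mathbf 1=(1,\ldots,1)$. We write $|\cdot|$ for the $L_1$ norm, call $|\alpha|$ the order of $M_\alpha$, and put $\mu_i=E(X_i)$ and $n=E|X|$. We ask how many orders of moments one has to know in order to generate $X$ to a given accuracy.

For $d=1$, Devroye (1991) obtained exact generators from either $k$ or the full moment sequence. They rest upon converging bounds for the individual probabilities. His bound on the expected number of moments read contains the term $k(3)\ge 3^n$. In high dimensions the individual probabilities are much harder to get at, and the number of moments grows exponentially with their order. A generator that stops at a fixed order $K$ needs only $O(d^K)$ numbers, but it cannot be exact. We measure its error by the Wasserstein distance

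$$W(X,Y)=\min E|X-Y|,$$

the minimum being over all couplings. Thus $W(X,Y)/n$ is the relative number of missing or superfluous particles.

Without assumptions, nothing can be achieved. There are $K$-wise independent fair bits $X_1,\ldots,X_d$ supported on at most $(2d)^K$ points (Joffe, 1974). Their distance from independent fair bits is $(1-o(1))n$ when $d\to\infty$ with $K$ fixed.

We assume that $k$ is **stable**, that is, $k(s)\ne0$ whenever all the $s_i$ have positive imaginary part. Then $X$ is called **strongly Rayleigh** (Borcea, Brändén and Liggett, 2009). In this paper the term includes finite support, but $X$ need not be binary. Some examples follow.

| DISTRIBUTION | GENERATING FUNCTION |
|---|---|
| Sum of independent Bernoulli variables | $\prod_l(1-p_l+p_ls)$ |
| Urn counts for independent, nonidentical balls | $\prod_l\sum_i p_{li}s_i$ |
| Sampling $r$ items without replacement | $\binom dr^{-1}\sum_{i_1<\cdots<i_r}s_{i_1}\cdots s_{i_r}$ |
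| Cell counts of a determinantal process with Hermitian kernel of finite rank | $\det(I+\sum_i(s_i-1)B_i)$, with $B_i\succeq0$, $\sum_iB_i\preceq I$ |
| Edges of a uniform spanning tree, counted by color | $\det(\sum_is_iL_i)/\det(\sum_iL_i)$, with $L_i$ the reduced Laplacian of color $i$ |

Let $w(K)$ be the supremum of $W(X,X')/E|X|$ over all $d$ and all pairs of nonzero strongly Rayleigh vectors whose moments agree up to order $K$. We show that for $K\ge2$ and absolute constants $c,C>0$,

$$\frac{c}{K^{3/2}\sqrt{\log K}}\;\le\; w(K)\;\le\;\frac{C(\log K)^{3/2}}{K}. \tag{1}$$

The upper bound is achieved by a generator (Theorem 1). Hence the order of the moments needed for relative error $\gamma$ lies between $\gamma^{-2/3}$ and $\gamma^{-1}$, apart from logarithmic factors, **whatever the dimension and the number of particles**. Section 7 gives three consequences: a generator that uses polynomially many values of $k$, a polynomial time method for learning binary strongly Rayleigh distributions to within $W\le\gamma d$, and a version of the upper bound for point processes. We have not closed the gap in (1), and our constants are too large for practical use.

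The closest earlier results are restricted in dimension or in the class of distributions. Two sums of independent Bernoulli variables with parameters at most $1/2$ and $K$ common moments are exponentially close in total variation (Roos, 2000; Daskalakis and Papadimitriou, 2015). Diakonikolas, Kane and Stewart (2016) have moment matching theorems for urn counts, with bounds that depend upon $d$. By (1), the exponential rate does not extend to all strongly Rayleigh vectors. Two moments suffice asymptotically when $d$ is fixed and the variances grow (Michelen and Sahasrabudhe, 2019). Urschel, Brunel, Moitra and Rigollet (2017) recover the kernel of a determinantal process from its moments, but the order they need depends upon the cycle structure of the kernel and can be as large as $d$. We know of no earlier proof that $w(K)\to0$.

Existing generators need more than moments. The Markov chain of Anari, Oveis Gharan and Rezaei (2016) uses the probabilities themselves. A binary vector can be generated from $k$ by successive conditioning. For general counts, the same approach leads to permanents and mixed discriminants, for which the polynomial time method of Gurvits (2006) gives only an exponential approximation factor. Our generator never estimates a probability.

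We borrow several ideas. Generating $X$ by simulating a noisy observation of it, with approximate conditional means, is the plan of El Alaoui, Montanari and Sellke (2022); see also Montanari (2023) for Poisson observations. Extrapolating from a few Taylor coefficients through a region free of zeros is the method of Barvinok (2016). The polynomials $Q_y$ below are of the kind studied by Marcus, Spielman and Srivastava (2015). The difficulty is that these polynomials acquire a few extreme roots, which ruin the extrapolation. Section 5 shows that a test based upon low moments keeps such roots under control, uniformly in $d$ and $n$. It is in the spirit of the barrier method of Batson, Spielman and Srivastava (2012).

## 2. Properties of stable generating functions.

We use three standard facts.

- If $f$ is stable, then $\operatorname{Im}(\partial_if/f)\le0$ when all variables are in the upper half plane. This is seen by factoring $f$ in the $i$-th variable.
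- By Hurwitz's theorem, giving real values to some variables of a stable polynomial leaves a stable polynomial or zero.
- If $f$ is stable of total degree $D$ and has nonnegative coefficients, then $s_0^Df(s/s_0)$ is stable (Borcea, Brändén and Liggett, 2009, Theorem 4.5).

LEMMA 1. *Partial fractions. Let $H$ be homogeneous of degree $D$ and stable, with nonnegative coefficients. Let $v,p$ be nonnegative vectors with $H(v)=1$. Then*

$$H(xv+p)=\prod_{l=1}^D(x+\lambda_l),\qquad \frac{\partial_iH}{H}(xv+p)=\int\frac{dw_i(\lambda)}{x+\lambda},$$

*where $\lambda_1\ge\cdots\ge\lambda_D\ge0$, each $w_i$ is a nonnegative measure of mass $\partial_iH(v)$, and $\sum_iv_iw_i$ is the counting measure of the $\lambda_l$'s. Each $\lambda_l$ is nondecreasing in every coordinate of $p$.*

PROOF. The polynomial $H(xv+p)$ is monic and has nonnegative coefficients. By Hurwitz's theorem it has no zero in the upper half plane, so its zeros are real and nonpositive.

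The real rational function $\varphi_i(x)=(\partial_iH/H)(xv+p)$ vanishes at infinity and has nonpositive imaginary part in the upper half plane. Its poles are therefore simple, with positive residues, and these define $w_i$. The mass of $w_i$ is found by letting $x\to\infty$. Also, $\sum_iv_i\varphi_i(x)=\sum_l(x+\lambda_l)^{-1}$.

Finally, move $p$ along a segment with direction $p'\ge0$. The roots are continuous, and outside a finite set they are differentiable and have locally constant multiplicities. Differentiating $\log H$ gives $\sum_l\lambda_l'/(x+\lambda_l)=\sum_ip_i'\varphi_i(x)$. Comparison of residues shows that $\lambda_l'\ge0$. □

From now on $X$ is strongly Rayleigh, and sites with $\mu_i=0$ have been removed. For a vector $y$ of nonnegative integers, define

$$Q_y(s,t)=\prod_{i=1}^d\left(1+\frac t{\mu_i}\partial_i\right)^{y_i}k(s),\qquad R_i(y;z,t)=\frac{\partial_iQ_y(z\mathbf 1,t)}{Q_y(z\mathbf 1,t)}.$$

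The polynomial $Q_y$ has nonnegative coefficients and is stable in $(s,t)$. Indeed, if $f$ is stable and $\operatorname{Im}t>0$, then $\mu_i/t+\partial_if/f$ has negative imaginary part, so $f+(t/\mu_i)\partial_if$ is stable.

LEMMA 2. *Two representations. Fix $y$.*

*A. There are numbers $\rho_l\ge0$ and probability measures $\nu_i$ such that*

$$Q_y(\mathbf 1,t)=\prod_l(1+t\rho_l),\qquad R_i(y;1,t)=\mu_i\int\frac{d\nu_i(\rho)}{1+t\rho},$$

*and $\sum_i\mu_i\nu_i$ is bounded by the counting measure of the $\rho_l$'s.*

*B. Let $0\le u<1$ and $b>0$. There are numbers $\lambda_l\in[1-u,\,1+b\rho_l]$ and nonnegative measures $w_i$ of mass $\mu_i$ such that*

$$R_i(y;1-\theta u,\theta b)=\int\frac{dw_i(\lambda)}{1-\theta(1-\lambda)}\qquad(0\le\theta\le1),$$

*and $\sum_iw_i$ is bounded by the counting measure of the $\lambda_l$'s.*

PROOF. Let $H(s_0,s,t)$ be the homogenization of $Q_y$, and take $v=(1,\mathbf 1,0)$. Then $H(v)=1$ and $\partial_iH(v)=\mu_i$ for $1\le i\le d$. Part A follows from Lemma 1 with $p=p^*=(0,\mathbf 0,1)$ and from homogeneity. For part B, take $p=(1,(1-u)\mathbf 1,b)$ and evaluate at $(1-\theta)v+\theta p$. The bounds on $\lambda_l$ follow from $(1-u)v\le p\le v+bp^*$. □

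Let $\delta_h$ denote the $h$-th unit vector.

LEMMA 3. *The effect of one particle. For $z,t>0$ and all $y,y'$,*

$$\sum_i|R_i(y;z,t)-R_i(y';z,t)|\le\frac{|y-y'|}z.$$

PROOF. It is enough to treat $y'=y+\delta_h$. Put $f=Q_y(\cdot,t)$, $\psi=\partial_hf/f$ and $a=t/\mu_h$. Since $Q_{y'}=f\,(1+a\psi)$, we have

$$R_i(y';z,t)-R_i(y;z,t)=\frac{a\,\partial_i\psi}{1+a\psi}(z\mathbf 1).$$

The function $\psi$ is real at positive points, and $\operatorname{Im}\psi\le0$ when $s_i$ is moved into the upper half plane. Hence $\partial_i\psi\le0$ for every $i$. As in Lemma 1, $\psi(z\mathbf 1)$ is a nonnegative combination of terms $1/(z+\lambda)$ with $\lambda\ge0$. Therefore

$$\sum_i|\partial_i\psi(z\mathbf 1)|=-\frac d{dz}\psi(z\mathbf 1)\le\frac{\psi(z\mathbf 1)}z.$$

The lemma follows because $a\psi/(1+a\psi)\le1$. □

## 3. A birth process.

Fix $0<\epsilon\le1/2$. Let each particle of $X$ appear at an independent time, uniform on $[0,1]$. In addition, let false particles appear at site $i$ according to an independent Poisson process of rate $\epsilon\mu_i$. Write $Z_i(u)$ for the number of particles of either kind seen at site $i$ by time $u$. At time $1-\epsilon$, on average $\epsilon n$ true particles are missing and at most $\epsilon n$ false ones are present. Thus

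$$E|Z(1-\epsilon)-X|\le2\epsilon n. \tag{2}$$

LEMMA 4. *The rates. $Z$ is a Markov process that jumps from $y$ to $y+\delta_i$ at rate*

$$r_i(u,y)=\epsilon\mu_i+R_i(y;1-u,1/\epsilon)\le\frac{3\mu_i}{2(1-u)}.$$

PROOF. Fix a list of times in $[0,u]$, of which $y_i$ are marked with site $i$. Choose a sublist with counts $\beta\le y$. The density of the event that the true particles seen in $[0,u]$ are exactly those of the sublist is $\partial^\beta k((1-u)\mathbf 1)$. Summing over sublists, the density of the whole list is

$$F_y(u)=e^{-\epsilon nu}\Big(\prod_i(\epsilon\mu_i+\partial_i)^{y_i}k\Big)((1-u)\mathbf 1).$$

We have $F_0(0)=1$, $F_{y+\delta_i}/F_y=r_i$ and $F_y'/F_y=-\sum_ir_i$. The path density of the Markov process with rates $r_i$ therefore telescopes to $F_y(u)$ as well. By Lemma 2B, $R_i(y;1-u,1/\epsilon)=\int dw_i/\lambda\le\mu_i/(1-u)$, which gives the inequality. □

## 4. The algorithm.

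Given an integer $K\ge2$, set

$$j=\lceil3\log K\rceil,\qquad\epsilon=\epsilon_K=\frac{14\,j^{3/2}}K,\qquad\Lambda=6j,\qquad B=\frac{128\Lambda}\epsilon. \tag{3}$$

Logarithms are natural. Note that $\epsilon\ge1/K$. When $\epsilon>1/2$ we will simply return the zero vector, so assume that $\epsilon\le1/2$. Then $j<K$.

By Taylor's formula,

$$Q_y(z\mathbf 1,t)=\sum_{\beta\le y}\ \sum_{\alpha\ge0}\ \prod_i\binom{y_i}{\beta_i}\Big(\frac t{\mu_i}\Big)^{\beta_i}\ \frac{(z-1)^{|\alpha|}}{\alpha!}\,M_{\alpha+\beta}. \tag{4}$$

The same formula holds for $\partial_iQ_y$ with $M_{\alpha+\beta+\delta_i}$. The constant term in (4) is one. By division of power series, the Taylor coefficients of $R_i$ of order less than $K$ at $(z,t)=(1,0)$ can be computed from moments of order at most $K$.

We use two sequences of such coefficients. In the notation of Lemma 2, with $b=1/\epsilon$, they are given by

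$$R_i(y;1,-t)=\mu_i\sum_{r\ge0}m_{i,r}(y)\,t^r,\qquad m_{i,r}(y)=\int\rho^r\,d\nu_i,$$

$$R_i(y;1-\theta u,\theta/\epsilon)=\sum_{r\ge0}c_{i,r}(u,y)\,\theta^r,\qquad c_{i,r}(u,y)=\int(1-\lambda)^r\,dw_i.$$

We need the second function at $\theta=1$, where its series usually diverges. We therefore reweight the terms. Let $T_K$ be the Chebyshev polynomial of degree $K$, and define

$$P(\lambda)=T_K\Big(\frac{B+\epsilon-2\lambda}{B-\epsilon}\Big)\Big/\,T_K\Big(\frac{B+\epsilon}{B-\epsilon}\Big),\qquad\frac{1-P(\lambda)}\lambda=\sum_{r=0}^{K-1}a_r(1-\lambda)^r.$$

Our estimate of $R_i(y;1-u,1/\epsilon)$ is

$$A_i(u,y)=\sum_{r=0}^{K-1}a_r\,c_{i,r}(u,y).$$

The birth process is now simulated by thinning (Lewis and Shedler, 1979), with one additional test.

```
[Input: K and the moments of order at most K. Parameters as in (3).]
Y ← 0, u ← 0
if ε > 1/2 or n = 0 then return Y
while True do
   Generate a standard exponential random variate E.
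   u ← 1 − (1 − u) exp(−E/(2n))
   if u > 1 − ε then return Y
   Generate a site I with probability vector μ_1/n, ..., μ_d/n.
   Generate U uniformly on [0,1].
   if m_{I,j}(Y) ≤ 3Λ^j/(4K)                (the site is open)
      then if 2Uμ_I/(1 − u) ≤ εμ_I + A_I(u,Y)
              then Y_I ← Y_I + 1
```

The quality of $A_i$ depends upon the power sums $S_r(y)=\sum_l\rho_l^r$, $r\ge1$.

LEMMA 5. *Error of the estimate. For $0\le u\le1-\epsilon$ and all $y$,*

$$\sum_i|A_i(u,y)-R_i(y;1-u,1/\epsilon)|\le2\epsilon^2n+\frac{S_K(y)}{B\,(8\Lambda)^K}.$$

PROOF. The left side is at most $\sum_i\int|P(\lambda)|\lambda^{-1}dw_i$, and the $w_i$ are carried by $[\epsilon,\infty)$. The denominator in $P$ is at least $\frac12\exp(2K\sqrt{\epsilon/B})$, and

$$2K\sqrt{\epsilon/B}=\frac{28j}{\sqrt{768}}\ge j\ge3\log K.$$

Thus $|P|\le2K^{-3}\le2\epsilon^3$ on $[\epsilon,B]$. This interval contributes at most $2\epsilon^2n$.

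For $\lambda>B$, the inequality $|T_K(x)|\le(2|x|)^K$, valid for $|x|\ge1$, gives $|P(\lambda)|\le(8\lambda/B)^K$. If $\lambda_l>B$, then $\lambda_l\le1+\rho_l/\epsilon$ and $B\ge2$ imply that $\lambda_l\le2\rho_l/\epsilon$. Since $\sum_iw_i$ is bounded by the counting measure, the remaining contribution is at most

$$\frac1B\sum_l\Big(\frac{16\rho_l}{\epsilon B}\Big)^K=\frac{S_K(y)}{B\,(8\Lambda)^K}.\qquad\square$$

## 5. Growth of the roots.

We have to show that $S_K$ stays well below $n(8\Lambda)^K$ on average, although $\Lambda$ is only of order $\log K$. Part A of the next lemma is too weak for this, but it shows that few sites fail the additional test. Part B is a stronger inequality for the sites that pass.

LEMMA 6. *Increments of the power sums.*

*A. For all $y$, $i$ and $r\ge1$,*

$$0\le S_r(y+\delta_i)-S_r(y)\le\sum_{l=0}^{r-1}\binom rl m_{i,l}(y).$$

*B. If $m_{i,j}(y)\le\Lambda^j/K$, then*

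$$S_K(y+\delta_i)-S_K(y)\le2K(2\Lambda)^K+\frac{2K}\Lambda\,m_{i,K}(y).$$

PROOF. Write $m_r=m_{i,r}(y)$ and $F(t)=\sum_{r\ge0}m_rt^{r+1}$. By the definition of $Q_y$, we have $Q_{y+\delta_i}(\mathbf 1,-t)=Q_y(\mathbf 1,-t)(1-F(t))$. Taking logarithms,

$$\sum_{r\ge1}\big(S_r(y+\delta_i)-S_r(y)\big)\frac{t^r}r=-\log(1-F(t))=\sum_{h\ge1}\frac{F(t)^h}h. \tag{5}$$

The coefficient of $t^r$ in $F^h$ is a sum of $\binom{r-1}{h-1}$ products of moments of $\nu_i$ of total order $r-h$. Each product is at most $m_{r-h}$ by Hölder's inequality. Since $\frac rh\binom{r-1}{h-1}=\binom rh$, part A follows.

For part B, Markov's inequality gives $\nu_i((\Lambda,\infty))\le1/K$. Split $F=F_0+F_1$ according to whether $\rho\le\Lambda$ or $\rho>\Lambda$. Then

$$-\log(1-F)=-\log(1-F_0)+\sum_{h\ge1}\frac1h\Big(\frac{F_1}{1-F_0}\Big)^h, \tag{6}$$

and all these series have nonnegative coefficients. We have $F_0(1/(2\Lambda))\le1/\Lambda\le1/2$. The coefficient of $t^K$ in the first term of (6) is therefore at most $(2\Lambda)^K\log2$.

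Put $x=\max(2\Lambda,(Km_K)^{1/K})$. For $0\le r\le K$, Hölder's inequality gives

$$\int_{\rho>\Lambda}\rho^r\,d\nu_i\le K^{-(1-r/K)}m_K^{r/K}\le\frac{x^r}K.$$

So, up to order $t^K$, the coefficients of $F_1$ are bounded by those of

$$G(t)=\frac1K\sum_{r=0}^{K-1}x^rt^{r+1}.$$

For any series $V$ with nonnegative coefficients, the coefficient of $t^K$ in $GV$ is at most $x^{K-1}V(1/x)/K$. Apply this to $V=G^{h-1}(1-F_0)^{-h}$, noting that $G(1/x)=1/x\le1/4$ and $F_0(1/x)\le1/2$. The coefficient of $t^K$ in the sum in (6) is then at most

$$\frac{x^{K-1}}K\sum_{h\ge1}2^h4^{1-h}=\frac{4x^{K-1}}K\le\frac2\Lambda\left(\frac{(2\Lambda)^K}K+m_K\right).$$

Add the two bounds and multiply by $K$, as required by (5). □

It is convenient to allow some freedom in the rates. A birth process $Y(u)$, $0\le u\le1-\epsilon$, started at zero, is **admissible** if its rates $q_i(u,y)$ satisfy the following conditions at all states it can reach.

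(i) $0\le q_i\le3\mu_i/(1-u)$.

(ii) If $m_{i,j}(y)>\Lambda^j/K$, then $q_i=0$.

(iii) If $m_{i,j}(y)\le\Lambda^j/(2K)$, then $|q_i-r_i|\le|A_i(u,y)-R_i(y;1-u,1/\epsilon)|+\epsilon^2\mu_i$.

The process simulated by the algorithm is admissible. Its rate is zero at a site that is not open. At an open site, the rate is the point of $[0,2\mu_i/(1-u)]$ nearest to $\epsilon\mu_i+A_i$, and this interval contains $r_i$ by Lemma 4.

LEMMA 7. *Expected power sums. For an admissible process and $0\le u\le1-\epsilon$,*

$$E\,S_j(Y(u))\le n(2j)^j,\qquad E\,S_K(Y(u))\le n\Lambda(4\Lambda)^K.$$

PROOF. By (5), $S_1(y)=|y|$, so $S_r(y)\le|y|^r$. By (i), $|Y(u)|$ is dominated by a Poisson variable. All expectations below are therefore finite. Change time to $\tau=3\log(1/(1-u))$, so that $\tau\le3\log K\le j$ and the rate at site $i$ is at most $\mu_i$. Put $\sigma_0=1$ and $\sigma_r(\tau)=E\,S_r(Y)/n$ for $r\ge1$. Then $\sigma_r(0)=0$ for $r\ge1$.

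Lemma 2A gives

$$\sum_i\mu_im_{i,0}=n,\qquad\sum_i\mu_im_{i,r}\le S_r\quad(r\ge1). \tag{7}$$

By Lemma 6A, $\sigma_r'\le\sum_{l<r}\binom rl\sigma_l$. The moments of a Poisson variable $N$ with mean $\tau$ satisfy these relations with equality. By induction on $r$, $\sigma_r\le E(N^r)$. The identity $E(N^r)=\tau E((N+1)^{r-1})$, Minkowski's inequality and another induction give $E(N^r)\le(\tau+r)^r$. Taking $r=j$ proves the first claim.

By (ii), Lemma 6B applies to every jump. With (7), it gives

$$\sigma_K'\le2K(2\Lambda)^K+\frac{2K}\Lambda\sigma_K.$$

Hence $\sigma_K\le\Lambda(2\Lambda)^Ke^{2K\tau/\Lambda}\le\Lambda(2\Lambda)^Ke^{K/3}\le\Lambda(4\Lambda)^K$. □

## 6. Error and expected time.

LEMMA 8. *The coupling. Every admissible process satisfies $W(X,Y(1-\epsilon))\le12\epsilon n$.*

PROOF. Fix $u$, and consider the sites with $m_{i,j}(Y(u))>\Lambda^j/(2K)$. By (7) and Lemma 7, the expected sum of their $\mu_i$'s is at most

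$$2K\Lambda^{-j}\,n(2j)^j=2Kn\,3^{-j}\le2nK^{-2}\le2\epsilon^2n.$$

At these sites we use $|q_i-r_i|\le3\mu_i/(1-u)$. At the other sites we use (iii). By Lemmas 5 and 7, their expected contribution is at most

$$2\epsilon^2n+\frac{n\Lambda2^{-K}}B+\epsilon^2n\le4\epsilon^2n,$$

because $\Lambda/B\le\epsilon$ and $2^{-K}\le\epsilon$. Altogether,

$$E\sum_i|q_i(u,Y(u))-r_i(u,Y(u))|\le\frac{10\epsilon^2n}{1-u}. \tag{8}$$

Couple $Y$ and $Z$ so that they jump together at site $i$ at rate $\min(q_i(u,Y),r_i(u,Z))$, while the one with the larger rate also jumps alone at the excess rate. Only solitary jumps change $|Y-Z|$, and each changes it by one. Let $\Delta(u)=E|Y(u)-Z(u)|$. By Lemma 3 and (8),

$$\Delta'(u)\le E\sum_i|q_i(u,Y)-r_i(u,Z)|\le\frac{\Delta(u)+10\epsilon^2n}{1-u}.$$

Thus $(1-u)(\Delta(u)+10\epsilon^2n)$ is nonincreasing, and $\Delta(1-\epsilon)\le10\epsilon n$. Now add (2). □

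Time is counted in the real number model, where arithmetic operations, logarithms, exponentials and uniform random variates have unit cost.

THEOREM 1. *Generation from moments. Let $K\ge2$ and $\epsilon_K=14\lceil3\log K\rceil^{3/2}/K$. For every $d$ and every finitely supported strongly Rayleigh vector $X$, the algorithm of section 4 reads only moments of order at most $K$ and returns $Y$ with*

$$W(X,Y)\le12\,\epsilon_K\,E|X|.$$

*Its expected time is at most $(1+E|X|)(d+1)^{O(K)}$. Consequently, $w(K)\le24\,\epsilon_K$.*

PROOF. If $\epsilon>1/2$, then $Y=0$ and $W(X,Y)=n$. Otherwise Lemma 8 applies. The expected number of iterations is $1+2n\log(1/\epsilon)\le1+2n\log K$. Each iteration uses the terms of (4) with $|\alpha|+|\beta|<K$, of which there are at most $(2d+1)^K$, and two divisions of power series. Finally, two vectors with the same moments up to order $K$ lead to the same distribution of $Y$. The triangle inequality then bounds $w(K)$. □

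## 7. Generating functions, samples and point processes.

COROLLARY 1. *A given generating function. Let $X$ be strongly Rayleigh, and suppose that an integer $D\ge\max_iX_i$ is known. After at most $(d(D+1))^K$ evaluations of $k$ on $[0,1]^d$, any number of independent copies of the vector $Y$ of Theorem 1 can be generated without further evaluations.*

PROOF. For each set of $\min(K,d)$ sites, put $s_i=1$ at all other sites, and recover the resulting polynomial by interpolation on a grid with $D+1$ points per variable. This yields all moments of order at most $K$. □

The moments can also be estimated from data.

COROLLARY 2. *A given sample. Let $X$ be strongly Rayleigh on $\{0,1\}^d$, and let $K\ge2$ and $0<p<1/2$. From $(Kd)^{O(K)}\log(1/p)$ independent copies of $X$, one can construct a generator whose output distribution satisfies $W(X,Y)\le14\,\epsilon_Kd$, with probability at least $1-p$ over the sample. The set-up time and the expected time per vector are at most $(Kd)^{O(K)}\log(1/p)$.*

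PROOF. We may assume that $\epsilon\le1/2$. Let $C$ be a large absolute constant. By Hoeffding's inequality, a sample of the stated size gives all moments of order at most $K$ to within $\eta=(Kd)^{-CK}$, with probability at least $1-p$. Put $Y_i=0$ at sites whose estimated mean is below $\epsilon$. This costs at most $2\epsilon d$. The remaining subvector is strongly Rayleigh and has $\mu_i\ge1/(2K)$.

Run the algorithm on this subvector with the estimated moments, and refuse site $i$ whenever $Y_i\ge\Lambda$. This refusal does not conflict with (iii). Indeed, the proof of Lemma 3 shows that $\partial_i\partial_h\log k(\mathbf 1)\le0$ for all $i,h$, and $\partial_i^2\log k(\mathbf 1)=-\mu_i^2$ for binary $X$. Therefore

$$m_{i,1}(y)=-\sum_h\frac{y_h}{\mu_i\mu_h}\,\partial_i\partial_h\log k(\mathbf 1)\ge y_i,$$

and $y_i\ge\Lambda$ implies $m_{i,j}(y)\ge\Lambda^j$.

All reachable states now have $|y|\le\Lambda d$. Regard the moments and the $1/\mu_h$'s as variables; they are bounded by $2K$. Along either line used in section 4, the coefficient of order $r$ in (4) is a polynomial of degree at most $r+1$ in these variables. Its coefficients have absolute sum at most $(d+|y|/\epsilon)^r$. The zeros of $P$ lie in $[\epsilon,B]$ and $P(0)=1$, so $\sum_r|a_r|\le K^{O(K)}$. It follows that $m_{i,j}$ and $A_i$ are polynomials of degree $O(K)$ whose coefficients have absolute sum $(Kd)^{O(K)}$.

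The use of estimates therefore changes $m_{i,j}$ and $A_i$ by at most $\eta(Kd)^{O(K)}$. For $C$ large enough, the error in $m_{i,j}$ is below $\Lambda^j/(4K)$, the error in $\epsilon\mu_i+A_i$ is below $\epsilon^2\mu_i$, and the error in $\mu_i$ is below $\mu_i/4$. The process is then admissible, and Lemma 8 applies. □

Since the error bound of Theorem 1 does not involve $d$, it passes to continuous space.

COROLLARY 3. *Point processes. Let $\xi,\xi'$ be point processes on a compact metric space, each with a bounded number of points. Assume that their cell counts are strongly Rayleigh for every finite Borel partition, and that their factorial moment measures agree up to order $K\ge2$. Then they can be coupled so that the expected size of their symmetric difference, counted with multiplicity, is at most $24\,\epsilon_K$ times the expected number of points of $\xi$.*

PROOF. Take partitions with mesh tending to zero. For each one, couple the cell counts by Theorem 1, and extend this to a coupling of the processes. The space of configurations is compact, so a subsequence of these couplings converges weakly to a coupling.

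Let $f_1,\ldots,f_m$ be continuous functions bounded by one. Then $\max_l|\int f_l\,d\xi-\int f_l\,d\xi'|$ is a bounded continuous function of $(\xi,\xi')$. It exceeds the $L_1$ distance of the cell counts by at most a quantity that tends to zero uniformly with the mesh. Its expectation under the limit is thus at most $24\epsilon_Kn$. Let the $f_l$'s run through a dense sequence in the unit ball, and use monotone convergence. □

## 8. A lower bound.

We perturb sampling without replacement. Let $e_r$ be the $r$-th elementary symmetric polynomial in $d$ variables, and write $x^S=\prod_{i\in S}x_i$. Amini and Brändén (2018) built stable perturbations of $e_r$ from refinements of the Laguerre–Turán inequality. We use the same principle with a Gaussian perturbation, starting from the known identity

$$e_r(x)^2-e_{r-1}(x)e_{r+1}(x)=\sum_{|S|=|T|=r}\frac{x^Sx^T}{1+|S\setminus T|}. \tag{9}$$

To verify it, take a monomial with $r-b$ squared variables and $2b$ linear ones. Its coefficient is $\binom{2b}b-\binom{2b}{b-1}$ on the left and $\binom{2b}b/(b+1)$ on the right.

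LEMMA 9. *Stable perturbations. Let $2\le r<d$ and $h(x)=\sum_{|S|=r}\xi_Sx^S$, with real $\xi_S$. Suppose that $4h^2\le e_r^2-e_{r-1}e_{r+1}$ at all real points. Then every $1+\xi_S$ is positive, and $e_r+h$ is stable.*

PROOF. Evaluating at the indicator vector of $S$ gives $|\xi_S|\le1/2$.

Let $x$ be real with distinct coordinates. The polynomial $\phi(t)=e_r(x+t\mathbf 1)$ is a positive multiple of a repeated derivative of $\prod_i(t+x_i)$, so it has $r$ simple real zeros. At its $r-1$ critical points we have $e_{r-1}(x+t\mathbf 1)=0$, and hence $|h(x+t\mathbf 1)|\le|\phi(t)|/2$. Thus $(e_r+h)(x+t\mathbf 1)$ has the sign of $\phi$ at these points and near $\pm\infty$, and so it has $r$ real zeros. By continuity, it has only real zeros for every real $x$.

This says that $e_r+h$ is hyperbolic with respect to $\mathbf 1$. By the theorem of Gårding (1959), it is then hyperbolic with respect to every vector in the component of $\{e_r+h\ne0\}$ containing $\mathbf 1$. That component contains the open positive orthant. A zero at $x+\sqrt{-1}\,v$ with $x$ real and $v>0$ is therefore impossible. □

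LEMMA 10. *A Gaussian supremum. Let $v$ be a nonzero map from $\mathbb R^d$ to $\mathbb R^N$ whose components are polynomials of degree at most $r$, where $r\ge2$. If $g$ is standard normal in $\mathbb R^N$, then for an absolute constant $C$,*

$$E\sup_{x:\,v(x)\ne0}\frac{|\langle g,v(x)\rangle|}{\|v(x)\|_2}\le C\sqrt{d\log r}.$$

PROOF. Any $m\ge d$ polynomials of degree at most $r$ in $d$ variables have at most $(Crm/d)^d$ sign patterns (Warren, 1968). The half spaces $\{g:\langle g,v(x)\rangle>0\}$ therefore form a class of Vapnik–Chervonenkis dimension $V=O(d\log r)$. Under any probability measure, such a class has at most $e(V+1)(2e/\eta)^V$ members whose pairwise symmetric differences have measure at least $\eta$ (Haussler, 1995).

For two half spaces through the origin, the Gaussian measure of the symmetric difference is the angle between the normals divided by $\pi$. Hence, for $0<\eta\le1$, the unit vectors $v(x)/\|v(x)\|_2$ have an $\eta$-net whose size $N(\eta)$ is at most $(C/\eta)^{Cd\log r}$. By Dudley (1967), the expected supremum is at most a constant times $1+\int_0^1\sqrt{\log N(\eta)}\,d\eta$. □

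THEOREM 2. *Indistinguishable pairs. There is an absolute constant $c>0$ such that, for every $K\ge2$, there are strongly Rayleigh vectors $X,X'$ on $\{0,1\}^{60K}$ with the same moments up to order $K$ and*

$$W(X,X')\ge\frac{c\,E|X|}{K^{3/2}\sqrt{\log K}}.$$

PROOF. Put $r=30K$, $d=2r$ and $N=\binom dr$. Vectors and matrices are indexed by the $r$-subsets of $\{1,\ldots,d\}$.

For $0\le q\le1$, the matrix $G_q(S,T)=q^{|S\setminus T|}$ is a principal submatrix of the $d$-th tensor power of $\begin{pmatrix}1&\sqrt q\\ \sqrt q&1\end{pmatrix}$. It is thus positive semidefinite, with norm at most $(1+\sqrt q)^d$. The matrix of the quadratic form in (9) is $\int_0^1G_q\,dq$.

Let $\Pi$ be the orthogonal projection onto the space of all $\xi$ such that

$$\sum_{S\supseteq T}\xi_S=0\quad\text{for all }|T|\le K. \tag{10}$$

This space has codimension at most $(ed/K)^K=(60e)^K$. The matrices $\Pi$, $G_q$ and $\Pi G_q$ are invariant under permutations of the sites. Their entries therefore depend only upon $|S\setminus T|$, so all three are symmetric, and $\Pi$ commutes with $G_q$. Consequently,

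$$\Gamma=\Pi\int_0^{1/4}G_q\,dq\quad\text{satisfies}\quad0\preceq\Gamma\preceq\int_0^1G_q\,dq.$$

Since $N\ge2^d/(d+1)$,

$$\operatorname{tr}\Gamma\ge\frac14\left(N-(60e)^K(3/2)^d\right)\ge\frac N8.$$

The diagonal entries of $\Gamma$ are equal, so each is at least $1/8$.

Let $\xi=\Gamma^{1/2}g$, with $g$ standard normal. Then (10) holds and $E|\xi|\ge N/4$. Put $v(x)=\Gamma^{1/2}(x^S)_S$. We have

$$h(x)=\sum_S\xi_Sx^S=\langle g,v(x)\rangle,\qquad\|v(x)\|_2^2\le e_r(x)^2-e_{r-1}(x)e_{r+1}(x).$$

Let $L(g)$ be the supremum in Lemma 10. Comparing $E|\xi|$ with $E\,L(g)$, we find a value of $g$ for which

$$|\xi|>\frac{c'N\,L(g)}{\sqrt{r\log r}},$$

where $c'>0$ is absolute. Here $L(g)>0$ because $h\ne0$. Both sides are homogeneous in $g$, so we may rescale to make $L(g)=1/2$. Lemma 9 now applies.

Let $X$ be the indicator vector of a uniform $r$-subset, and let $X'$ be the indicator vector of a subset drawn with probabilities $(1+\xi_S)/N$. These sum to one by (10) with $T$ empty. Both vectors are strongly Rayleigh, and by (10) their moments agree up to order $K$. Distinct $r$-subsets are at distance at least two, so

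$$W(X,X')\ge\frac{|\xi|}N\ge\frac{c'}{2\sqrt{r\log r}}.$$

As $E|X|=r=30K$, the theorem follows. □

Theorems 1 and 2 together prove (1). A generator that sees only the moments up to order $K$ behaves identically on $X$ and $X'$, so its error on one of them is at least $W(X,X')/2$, however much time it is given. Placing independent copies side by side gives the same relative error in arbitrarily high dimension.
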